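# The limits of Hierarchical Independent Component Analysis: sharp bounds on mutual information reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical Independent Component Analysis (HICA) and Treelets construct a basis of $\mathbb R^p$ through $p-1$ pairwise transformations arranged in a tree. We study how much dependence such a basis can be guaranteed to remove when the tree and all the transformations are chosen optimally. For a square, noiseless mixture of independent sources with finite variances and entropies, whose observed variables have mutual information $I$, some hierarchical basis removes at least $(I/p-\frac12\log p)_+$ nats. We show that both constants are optimal: the factor $1/p$ for every $p\ge3$, and the factor $\frac12$ as $p\to\infty$, uniformly in $I$. In particular, for all large $p$ we construct an almost orthogonal mixture of bounded sources with $I\ge(\frac12-o(1))p\log p$ from which no hierarchical basis removes any mutual information. Repeating the hierarchical step does not help, unless some repetition increases the mutual information. The construction combines a determinant inequality for trees with an uncertainty principle for sparse weighing matrices.

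*Keywords:* Blind Source Separation, Independent Component Analysis, Multi-resolution analysis, Mutual information reduction, Treelets, Weighing matrices

## 1. Introduction

A basis for high-dimensional data is often asked to have elements that are localized at several scales and scores that are nearly independent. Building the basis along a tree serves the first purpose. In this paper we determine what it can cost with respect to the second.

We work with the Blind Source Separation model
$$\mathbf X=C\mathbf S, \tag{1}$$
where $C$ is an invertible $p\times p$ matrix and $S_1,\dots,S_p$ are independent, with finite variances and finite differential entropies $h(S_j)$. We call (1) an *ICA model*. The dependence among the observed variables is their mutual information $I(\mathbf X)=\sum_i h(X_i)-h(\mathbf X)$, measured in nats. Independent Component Analysis (ICA) [2] searches among all invertible matrices, and $C^{-1}$ removes this dependence entirely.

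Treelets [7] and HICA [13] search a smaller family. At each step they transform two active variables, store one output and keep the other active. The consistency theorems in [7, 13] concern blocks of variables, each driven by a single source. Mixtures of several sources are studied in [13] by simulation, where HICA does at least as well as ICA. The EEG study in that paper also reports the mutual information reduction (MIR) of [3]: about 0.88 Kb/s for Treelets, 9 Kb/s for HICA and 28.75 Kb/s for fastICA. This raises the question of how much could be guaranteed by a better similarity measure, a better pairwise step or a better tree.

Let $\Delta(\mathbf X)$ be the supremum of the MIR over all hierarchical bases, and let
$$\rho_p(t)=\inf\{\Delta(\mathbf X):\ \mathbf X\text{ is an ICA model in }\mathbb R^p,\ I(\mathbf X)\ge t\}.$$
We prove that, for every $\varepsilon\in(0,\frac12)$, all $p\ge p(\varepsilon)$ and all $t\ge0$,
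$$\Big(\frac tp-\frac12\log p\Big)_+\le\rho_p(t)\le\Big(\frac tp-\big(\tfrac12-\varepsilon\big)\log p\Big)_+. \tag{2}$$
The lower bound is elementary. Most of the work goes into an example with $\Delta(\mathbf X)$ exactly zero and $I(\mathbf X)$ almost as large as the lower bound allows.

The closest negative results known to us are those of Pham and Vrins [11] and of Vrins, Pham and Verleysen [14], who showed that multimodal sources create spurious *local* minima of entropy-based criteria. We use their mechanism in one step. Local minimality is not enough here, because a hierarchical transformation may be far from the identity, may change every variable, and can extract any prescribed source exactly. Our example is a *global* minimum over all trees and all pairwise transformations. We know of no earlier worst-case bounds on the MIR of hierarchical bases.

Section 2 defines the family of bases, and Section 3 builds the example. Section 4 states the results, and Section 5 draws their consequences for the algorithms. Section 6 concludes. Proofs are collected in Appendix A.

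## 2. Hierarchical bases and mutual information reduction

Deterministic vectors are rows, and $e_1,\dots,e_p$ is the canonical basis. We write $\|w\|_0$ for the number of non-zero entries of $w$, and $\|w\|_{(s)}$ for the Euclidean norm of its $s$ entries of largest modulus. A *monomial* matrix is the product of a permutation matrix and an invertible diagonal matrix.

Take a rooted binary tree with leaves $1,\dots,p$, where $p\ge2$, and let $A_\nu$ be the set of leaves below the node $\nu$. Leaf $i$ carries the active vector $u_i=e_i$. An internal node $\nu$ with children $\nu',\nu''$ carries an active vector and a stored vector,
$$u_\nu=a_\nu u_{\nu'}+b_\nu u_{\nu''},\qquad y_\nu=c_\nu u_{\nu'}+d_\nu u_{\nu''},\qquad a_\nu d_\nu-b_\nu c_\nu\ne0.$$
The node is *full* if all four coefficients are non-zero. A matrix $W$ is *hierarchical* if, for some such tree, its rows are the $p-1$ stored vectors and the active vector of the root, in any order.

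If $B^{(l)}$ is the basis returned by HICA or Treelets at level $l$, then $(B^{(l)})^{-1}$ is hierarchical: complete the tree by identity steps. The definition leaves the similarity measure, the pairwise step and the storing rule entirely free.

We use three properties.

* **(H1)** $|\det W|=\prod_\nu|a_\nu d_\nu-b_\nu c_\nu|$.
* **(H2)** The vectors $u_\nu,y_\nu$ are supported in $A_\nu$. Any row not stored at or below $\nu$ restricts on $A_\nu$ to a multiple of $u_\nu$.
* **(H3)** The family is invariant under left and right multiplication by monomial matrices, and it contains its invertible limit points.

Only the last assertion needs comment. Pass to a subsequence with a common tree, and scale the non-root active vectors to unit length. Since $u_{\nu'}\perp u_{\nu''}$, the coefficients are bounded, and they converge along a further subsequence. By (H1), no pairwise determinant vanishes in the limit.

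For an invertible $W$ with rows $w_i$, the mutual information reduction is
$$\mathrm{MIR}(W)=I(\mathbf X)-I(W\mathbf X)=\sum_i h(X_i)-\sum_i h(w_i\mathbf X)+\log|\det W|. \tag{3}$$
It does not depend on the order or scale of the rows. We set
$$\Delta(\mathbf X)=\sup\{\mathrm{MIR}(W):W\text{ hierarchical}\},$$
so that $0\le\Delta(\mathbf X)\le I(\mathbf X)$.

## 3. Construction of the mixing matrix and of the sources

Fix an even integer $r\ge4$, and set
$$\alpha=\frac r{r-1},\qquad n=4r\,(2r)!.$$
Fix $\mu\in(0,\frac15]$ so small that every integer-valued $U$ with $E|U|\le\mu$ has Shannon entropy $H(U)\le1/(4r)$. This is possible because such a variable has $H(U)\le\mu\log2+(1+\mu)\log(1+\mu)-\mu\log\mu$.

Call $(s,k,p)$ *admissible* if $s\ge2$ is even, $k$ is a prime, and
$$k\equiv1\pmod{2n},\qquad k\ge(16nr\,s^{2r})^2,\qquad n(k+1)\le p\le2nk.$$

We first define the matrix. Let $g=(k-1)/(2n)$, and let $G$ be the group of $n$-th powers in $\mathbb F_k^*$, which has order $2g$. Define $\sigma:\mathbb F_k\to\{0,\pm1\}$ by $\sigma(t)=t^g$ on $G$ and $\sigma(t)=0$ elsewhere. Choose one representative from each of the $p_0=n(k+1)$ orbits of $G$ on $\mathbb F_k^2\setminus\{0\}$. For representatives $x,y$, put
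$$(Q_0)_{xy}=\sigma(x\cdot y).$$
This is a symmetric weighing matrix of a classical type; see Berman [1]. To reach dimension $p$, let
$$Q=Q_0\oplus(\mathrm{Id}_{p-p_0}\otimes\mathbf 1_k),$$
where $\mathbf 1_k$ is a row of $k$ ones. The matrix $Q$ has $p$ rows $q_1,\dots,q_p$ and $p^*=p_0+k(p-p_0)$ columns.

We next define the sources. Let $\mathbf Z$ and $\mathbf D$ be independent random vectors in $\mathbb R^{p^*}$, each with i.i.d. entries. The $Z_j$ are symmetric $\alpha$-stable. The $D_j$ equal $1$ and $-1$ with probability $\mu/(2k)$ each, and are zero otherwise. Let $\mathbf Z^R$ be $\mathbf Z$ conditioned on $\|\mathbf Z\|_\infty\le\sqrt R$, and put
$$\mathbf S^R=\mathbf Z^R+R\mathbf D,\qquad \mathbf X^R=Q\mathbf S^R. \tag{4}$$
Our example will be a small linear perturbation of $\mathbf X^R$, for large $R$.

Write $U_m=D_1+\dots+D_m$, $H_m=H(U_m)$ and $|v|_a=(k^{-1}\sum_j|v_j|^a)^{1/a}$. As $R\to\infty$, the difference $h(w\mathbf X^R)-h(X_1^R)$ will be shown to converge to
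$$\Psi(w)=\log|wQ|_\alpha+H(wQ\mathbf D)-H_k. \tag{5}$$
The stable part of the sources makes the mutual information large. The rare jumps make most changes of a row of $Q$ costly.

## 4. Theoretical results

By (3), we must compare $\log|\det W|$ with $\sum_i\Psi(w_i)$. The first lemma shows that, for hierarchical matrices, Hadamard's inequality almost survives when only a bounded number of entries is kept in each row. Tracking a determinant through pairwise operations goes back to Morgenstern [10].

**Lemma 1.** *Let $s\ge2$ be even, and let $W$ be hierarchical with $N$ full nodes. Then*
$$|\det W|\le s^{\frac12\lfloor2N/s\rfloor}\prod_i\|w_i\|_{(s)}.$$

The second lemma collects the properties of $Q$. Part (b) uses the self-dual code of a weighing matrix (see [4]). Passing from such codes to uncertainty principles is a familiar idea.

**Lemma 2.** *Let $(s,k,p)$ be admissible.*

*(a) Each row of $Q$ has $k$ non-zero entries, and $QQ^T=k\,\mathrm{Id}$.*

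*(b) Every non-zero $z\in\mathbb R^p$ satisfies $\max(\|z\|_0,\|zQ\|_0)>k/2$.*

*(c) If $\|\xi\|_2=1$, $\|\xi\|_0\le s$ and $\tau=1-\|\xi\|_\infty^2$, then $|\xi Q|_d^d\le1-\tau/2$ for $d\in\{r,2r\}$.*

Call $w$ *exceptional* if $w=ae_i+z$ for some $a\in\mathbb R$, some $i$, and some $z$ with $\|zQ\|_0\le k/4$. All other rows pay a fixed amount of entropy.

**Lemma 3.** *There are $\eta>0$ and $k_0$, depending only on $r$ and $\mu$, with the following property. For admissible $(s,k,p)$ with $k\ge k_0$, and for $w\ne0$, the quantity*
$$\mathcal E(w)=\Psi(w)-\log\|w\|_{(s)}$$
*is non-negative. It is positive if $\|w\|_0\ge2$, and it is at least $\eta$ if $w$ is not exceptional.*

A tree has little room for exceptional rows at its full nodes.

**Lemma 4.** *For admissible $(s,k,p)$, at most $144n^2$ full nodes of a hierarchical matrix store an exceptional vector.*

The last lemma increases the dependence of a model while making only a fraction $1/p$ of the increase available to trees.

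**Lemma 5.** *Let $p\ge3$, and let $\mathbf X$ be an ICA model whose sources are bounded and have bounded densities. For all $\gamma,\delta>0$ there is another such model $\mathbf X'$ in $\mathbb R^p$ with*
$$I(\mathbf X')\ge I(\mathbf X)+p\gamma-\delta,\qquad \Delta(\mathbf X')\le\Delta(\mathbf X)+\gamma+\delta.$$

Lemmas 1–4 yield the example.

**Theorem 6.** *For every $\varepsilon\in(0,\frac12)$ there is $p(\varepsilon)$ such that, for each $p\ge p(\varepsilon)$, some ICA model $\mathbf X=C\mathbf S$ in $\mathbb R^p$ satisfies*
$$I(\mathbf X)\ge\big(\tfrac12-\varepsilon\big)p\log p,\qquad\Delta(\mathbf X)=0.$$
*Its sources are symmetric and bounded, with bounded densities, unit variance and positive excess kurtosis. The condition number of $C$ is at most $1+\varepsilon$.*

*Moreover, if $W_1,W_2,\dots$ are hierarchical and the sequence $I(\mathbf X),I(W_1\mathbf X),I(W_2W_1\mathbf X),\dots$ is non-increasing, then it is constant.*

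With Lemma 5, this gives the worst case at every level of dependence.

**Theorem 7.** *For all $t\ge0$ the following hold.*

*(i) If $p\ge2$, then $\rho_p(t)\ge(t/p-\frac12\log p)_+$.*

*(ii) If $p\ge3$, then $\rho_p(t)\le t/p$.*

*(iii) If $\varepsilon\in(0,\frac12)$ and $p\ge p(\varepsilon)$, then $\rho_p(t)\le(t/p-(\frac12-\varepsilon)\log p)_+$.*

Thus $\rho_p(t)/t\to1/p$ as $t\to\infty$, for every $p\ge3$. Also, the supremum of $I(\mathbf X)$ over the ICA models that no hierarchical basis improves is $(\frac12+o(1))p\log p$.

**Remark 1.** The dimension $p(\varepsilon)$ given by the proof is very large, and we have not tried to reduce it. Parts (i) and (ii) of Theorem 7 apply in dimensions of practical size.

## 5. Comparison between hierarchical methods and ICA

The model of Theorem 6 meets the usual assumptions of ICA. There is no noise, all kurtoses are non-zero, and the mixing matrix is well conditioned. Exact ICA removes at least $(\frac12-\varepsilon)p\log p$ nats from it.

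By contrast, every basis that HICA or Treelets can return, at any level and from any sample, has population MIR at most zero on this model. The good performance of HICA on mixtures in the simulations of [13] therefore cannot be turned into a general guarantee on MIR. This remains true if distance correlation, pairwise fastICA and greedy aggregation are replaced by any other rules.

A matrix acting on one pair of variables is hierarchical. So is an invertible matrix that replaces one variable by a linear combination of all of them, as the proof of Theorem 7 shows. Hence, starting from the observed variables, pairwise and one-row descent on the mutual information make no progress on this model, even if each step is solved globally.

For $p=61$, the dimension of the EEG study in [13], Theorem 7(ii) shows that no fraction of the mutual information larger than $1/61$ can be guaranteed, however strong the dependence. The ratio of about $0.31$ observed there between HICA and fastICA is thus not explained by model (1) alone.

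## 6. Conclusion

We determined the worst-case mutual information reduction of hierarchical bases in the square, noiseless ICA model. It equals $(I/p-\frac12\log p)_+$ up to $o(\log p)$, uniformly in $I$, and it is exactly zero for $I$ up to $(\frac12-o(1))p\log p$. Substantially stronger guarantees for HICA require further assumptions on the mixing matrix or on the sources, or a larger family of bases.

Two questions remain. One is the smallest dimension in which a dependent ICA model can have $\Delta(\mathbf X)=0$. The other is the worst case for a product of several hierarchical matrices optimized jointly, so that intermediate steps may increase the dependence.

## Appendix A: Proofs

We use two standard facts repeatedly.

* **(F1)** If the density of $Y_R$ converges in $L^1$, and an independent $Y_R'$ converges in law, then the density of $Y_R+Y_R'$ converges in $L^1$.
* **(F2)** For uniformly bounded densities with uniformly bounded supports, convergence in $L^1$ implies convergence of entropies.

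In particular, $v\mapsto h(v\mathbf S)$ is continuous on $v\ne0$ when the sources are bounded and have bounded densities.

**Proof of Lemma 1.** Working upwards, we mark a set $T_\nu\subseteq A_\nu$ with $1\le|T_\nu|\le s/2$, and put $\phi_\nu=\|u_\nu|_{T_\nu}\|_2$. A leaf marks itself. At an internal node we aim for
$$|a_\nu d_\nu-b_\nu c_\nu|\,\phi_{\nu'}\phi_{\nu''}\le\phi_\nu\|y_\nu\|_{(s)}. \tag{6}$$

If $\nu$ is not full, the determinant in (6) has modulus $|a_\nu d_\nu|$ or $|b_\nu c_\nu|$. In the first case take $T_\nu=T_{\nu'}$. Then $\phi_\nu=|a_\nu|\phi_{\nu'}$ and $\|y_\nu\|_{(s)}\ge|d_\nu|\phi_{\nu''}$, so (6) holds. The second case is symmetric.

If $\nu$ is full, let $T=T_{\nu'}\cup T_{\nu''}$, so that $|T|\le s$. By Hadamard's inequality in dimension two, the left side of (6) is at most $\|u_\nu|_T\|_2\|y_\nu|_T\|_2$. If $|T|\le s/2$, take $T_\nu=T$, and (6) holds. Otherwise *reset* $T_\nu$ to a single index of $T$ at which $|u_\nu|$ is largest. Then (6) holds with an extra factor $\sqrt s$ on the right.

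Consider the sum of $|T_\nu|-1$ over the currently active nodes. It starts at zero and stays non-negative. It does not increase at a non-full node, it increases by one at a full node, and a reset then lowers it by at least $s/2$. So there are at most $\lfloor2N/s\rfloor$ resets.

All $\phi_\nu$ are positive, by induction. Multiply the inequalities (6), and use (H1) and $\phi_{\rm root}\le\|u_{\rm root}\|_{(s)}$. □

**Proof of Lemma 2.** *(a)* It suffices to consider $Q_0$. For $x\ne0$ there are $2gk$ points $y$ with $x\cdot y\in G$, and they form $k$ orbits. Distinct proportional representatives give rows with disjoint supports. If $x,x'$ are linearly independent, then $y\mapsto(x\cdot y,x'\cdot y)$ is a bijection of $\mathbb F_k^2$. The two rows then share $2g\le k/n$ non-zero positions, and their inner product is $(2g)^{-1}(\sum_t\sigma(t))^2=0$.

*(b)* If one of the last $p-p_0$ entries of $z$ is non-zero, then $\|zQ\|_0\ge k$. So we may again take $Q=Q_0$.

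We claim that, for every integer vector $z$, the vector $zQ_0$ modulo $k$ either vanishes or has more than $k/2$ non-zero entries. On $\mathbb F_k$ we have
$$\sigma(t)=n^{-1}\sum_{j=0}^{n-1}t^{(2j+1)g}.$$
Hence $P(y)=\sum_xz_x\sigma(x\cdot y)$ is a polynomial on $\mathbb F_k^2$ of degree at most $k-1-g$. A non-zero polynomial of degree $e$ on $\mathbb F_k^2$ has at most $ek$ zeros [12]. So if $P\ne0$, it is non-zero at $k(g+1)$ points or more. Since $P(0)=0$ and $P(cy)=\pm P(y)$ for $c\in G$, these points fill at least $k(g+1)/(2g)>k/2$ orbits. The claim follows.

Suppose now that $z\ne0$ is real and that both $z$ and $zQ_0$ have at most $k/2$ non-zero entries. The two zero patterns define a rational subspace, so we may take $z$ to have coprime integer entries. By the claim, $zQ_0=kz'$ with $z'$ integral. Since $Q_0^2=k\,\mathrm{Id}$, we get $z=z'Q_0$. This vector is non-zero modulo $k$, so the claim applied to $z'$ gives $\|z\|_0>k/2$, a contradiction.

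*(c)* We first bound a character sum. Let $x_1,\dots,x_m$ be distinct representatives, and let $d_1,\dots,d_m$ be positive integers with sum $d$, not all even. We show that
$$\Big|\sum_y\prod_{a=1}^m\sigma(x_a\cdot y)^{d_a}\Big|\le2nd\sqrt k, \tag{7}$$
where $y$ runs over the representatives. The sum vanishes if two of the $x_a$ are proportional, so assume that no two are.

Let $\chi$ be a complex multiplicative character of order $2n$, with $\chi(0)=0$. Then $\sigma^{d_a}$ is the average of the $\chi^b$ with $1\le b\le2n$ and $b\equiv d_a\pmod2$. The summand in (7) is $G$-invariant because $d$ is even. The sum is therefore $(2g)^{-1}$ times an average of sums
$$\sum_{y\in\mathbb F_k^2}\chi\Big(\prod_a(x_a\cdot y)^{b_a}\Big),$$
each with some $b_a$ odd.

Split the plane into $k$ parallel lines on which no form $x_a\cdot y$ is constant. On a line missing the origin, these forms have distinct roots. Weil's bound [8, Theorem 5.41] states that $|\sum_t\chi(f(t))|\le(m-1)\sqrt k$ if $f$ has $m$ distinct roots and is not a constant times a $2n$-th power. The line through the origin contributes at most $k$. Each sum over the plane is thus at most $dk^{3/2}$ in modulus, and (7) follows from $2g\ge k/(2n)$.

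Now expand
$$|\xi Q|_d^d=\sum_{i_1,\dots,i_d}\xi_{i_1}\cdots\xi_{i_d}\,\frac1k\sum_jQ_{i_1j}\cdots Q_{i_dj}.$$
Terms involving one of the last $p-p_0$ rows together with a different row vanish. The remaining terms are of four kinds.

1. Terms with a single index contribute $\sum_i\xi_i^d\le1-\tau$.
2. Consider terms with several indices, all of even multiplicity. Two rows share at most $k/n$ positions, and each monomial occurs at most $d!$ times. These terms contribute at most
$$\frac{d!}n\big(\|\xi\|_2^d-\|\xi\|_\infty^d\big)\le\frac{d!}{n}\cdot\frac{d\tau}2\le\frac\tau4.$$
3. Terms with multiplicities $(d-1,1)$ vanish by (a), since $Q_{ij}^{d-1}=Q_{ij}$.
4. Every other term has an odd multiplicity, and at least two of its $d$ indices differ from a fixed index maximizing $|\xi_i|$. Its monomial has modulus at most $\tau$. By (7), these terms contribute at most $s^d\tau\cdot2nd/\sqrt k\le\tau/4$.

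The total is at most $1-\tau/2$. □

**Proof of Lemma 3.** *Step 1: two entropy inequalities.* For a finitely supported variable $Y$, let $M_j(Y)$ be the largest probability that it gives to a set of $j$ points. This is concave in $j\ge0$. We need
$$M_j(v\mathbf D)\le M_j(U_m)\quad\text{for all }j,\qquad m=\|v\|_0. \tag{8}$$
We also need that, whenever $M_j(Y)\le M_j(Y^*)$ for all $j$,
$$H(Y)-H(Y^*)\ge2\max_j\big(M_j(Y^*)-M_j(Y)\big)^2. \tag{9}$$
Inequality (8) is of Littlewood–Offord type [6, 9], and (9) follows from a result of Ho and Verdú [5]. We include short proofs.

Let $E_j$ consist of the first $j$ terms of $0,1,-1,2,-2,\dots$. We show by induction on $m$ that $P(v\mathbf D\in A)\le P(U_m\in E_{|A|})$ for finite $A$. The case $m=0$ is clear. The statement for $m-1$ implies that $f(j)=P(U_{m-1}\in E_j)$ equals $M_j(U_{m-1})$, so $f$ is concave.

Write $v\mathbf D=Y+cD$ with $c\ne0$, and put $\lambda=\mu/k$. Let $|A|=j\ge1$, and let $B_t$ be the set of points lying in at least $t$ of $A-c,A,A+c$. Then
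$$P(Y+cD\in A)=\Big(1-\frac{3\lambda}2\Big)P(Y\in A)+\frac\lambda2\sum_{t=1}^3P(Y\in B_t).$$
We have $\sum_t|B_t|=3j$, $|B_1|\ge j+2$ and $|B_3|\le(j-2)_+$. By induction and concavity, the last sum is at most $f(j+2)+f(j)+f(j-2)$ for $j\ge2$, and at most $f(3)$ for $j=1$. Also $P(Y\in A)\le f(j)$. All these bounds are attained for $Y=U_{m-1}$, $c=1$ and $A=E_j$. This proves (8).

For (9), let $\pi,\pi^*$ be the probabilities of $Y,Y^*$ in decreasing order. Summation by parts gives
$$H(Y)\ge\sum_j\pi_j^*\log(1/\pi_j)=H(Y^*)+\mathrm{KL}(\pi^*\|\pi).$$
Pinsker's inequality gives (9).

*Step 2: non-negativity.* Put
$$v=wQ,\qquad m=\|v\|_0,\qquad\theta=\min(m/k,1),\qquad\tau=1-\|w\|_\infty^2/\|w\|_{(s)}^2.$$
Then $\mathcal E=\mathcal E_1+\mathcal E_2+\mathcal E_3$, where
$$\mathcal E_1=\log\frac{\theta^{1/(2r)}|v|_\alpha}{\|w\|_{(s)}},\qquad\mathcal E_2=H_m-H_k-\frac{\log\theta}{2r},\qquad\mathcal E_3=H(v\mathbf D)-H_m.$$

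Let $\xi$ be the restriction of $w$ to its $s$ largest entries, scaled to unit length. Then $\|w\|_{(s)}=k^{-1}\langle v,\xi Q\rangle$. Hölder's inequality bounds this both by $|v|_\alpha|\xi Q|_r$ and by $(m/k)^{1/(2r)}|v|_\alpha|\xi Q|_{2r}$. Lemma 2(c) gives
$$\mathcal E_1\ge-\frac1{2r}\log(1-\tau/2)\ge\frac\tau{4r}. \tag{10}$$

The increment $H_m-H_{m-1}$ is the mutual information between $D_1$ and $U_m$. It is non-increasing by the data processing inequality. For $m\le k$ it follows that $H_m\ge\theta H_k$. Since $H_k\le1/(4r)$,
$$\mathcal E_2\ge\frac{1-m/k}{4r}\qquad(m\le k). \tag{11}$$
For $m\ge k$, convolution gives $M_j(U_m)\le M_j(U_k)$, so (9) yields
$$\mathcal E_2\ge2\big(P(U_k=0)-P(U_m=0)\big)^2\qquad(m\ge k). \tag{12}$$
Finally, $\mathcal E_3\ge0$ by (8) and (9). Hence $\mathcal E\ge\tau/(4r)$, which is positive when $\|w\|_0\ge2$.

*Step 3: the uniform gap.* If no $\eta,k_0$ exist, there is a sequence of admissible triples and non-exceptional vectors with $k\to\infty$ and $\mathcal E(w)\to0$. Each $\mathcal E_i$ then tends to zero, and $\tau\to0$ by (10).

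The probability
$$P(U_m=0)=\frac1{2\pi}\int_0^{2\pi}\Big(1-\frac\mu k(1-\cos t)\Big)^m dt$$
decreases in $m$. When $m/k\to c$, it converges to a strictly decreasing function of $c$. So (11) and (12) force $m/k\to1$.

Let $a>0$ be the most frequent non-zero value of $|v_j|$, and let $m_1$ be its multiplicity. Let $P_0,P_1,P_2$ be the probabilities that none, exactly one, and at least two of the $m$ relevant $D_j$ are non-zero. Then $P_0\to e^{-\mu}>\frac12$ and $P_1\to\mu e^{-\mu}$.

Clearly $M_3(U_m)\ge P_0+P_1$. The variable $v\mathbf D$ gives probability at most $P_0+P_1m_1/m+P_2$ to a three-point set containing $0$. It gives probability at most $1-P_0$, eventually less than $P_0$, to any other set. By (9),
$$\mathcal E_3\ge2\big((1-m_1/m)P_1-P_2\big)_+^2.$$
Therefore $\limsup(1-m_1/m)\le(e^\mu-1-\mu)/\mu\le\mu$.

Neither $\mathcal E$ nor exceptionality depends on scale, so we may assume that $w_i=\|w\|_\infty=1$ for some $i$. Then $\|w\|_{(s)}\to1$, and $|v|_\alpha\to1$ because $\mathcal E_1\to0$. For $J=\{j:v_jQ_{ij}>0\}$,
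$$1=k^{-1}\langle v,q_i\rangle\le(|J|/k)^{1/r}|v|_\alpha,$$
so $|J|/k\to1$.

The union of the supports of $v$ and $q_i$ has at most $m+k-|J|=(1+o(1))k$ elements. On at least $|J|-(m-m_1)$ of them we have $v_j=aQ_{ij}$. Thus
$$\|(w-ae_i)Q\|_0\le(\mu+o(1))k.$$
Since $\mu\le\frac15$, the vector $w$ is eventually exceptional, a contradiction. □

**Proof of Lemma 4.** Call a full node *critical* if its stored vector $y=ae_i+z$ is exceptional. Fullness gives $\|y\|_0\ge2$, so $z\ne0$. By Lemma 2(b), $\|y\|_0>k/2-1\ge k/3$. In particular, more than $k/3$ leaves lie below each critical node.

Let $\nu_0,\dots,\nu_4$ be critical nodes, each strictly below the next. We claim that
$$|A_{\nu_4}\setminus A_{\nu_0}|>k/3. \tag{13}$$
Suppose not. For $1\le j\le4$, the vector $y_j$ stored at $\nu_j$ cannot vanish on $A_{\nu_0}$. By (H2), we may scale it to agree with $u_{\nu_0}$ there. Write $y_j=a_je_{i_j}+z_j$ with $\|z_jQ\|_0\le k/4$. Then
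$$\|z_j-z_1\|_0\le k/3+2\le k/2,\qquad\|(z_j-z_1)Q\|_0\le k/2.$$
Lemma 2(b) gives $z_j=z_1$. So the four integers $\|y_j\|_0$ all lie within one of $\|z_1\|_0$.

On the other hand, $y_{j+1}$ restricts on $A_{\nu_j}$ to a non-zero multiple of $u_{\nu_j}$. Since $\nu_j$ is full, this vector has the same support as $y_j$. Since $\nu_{j+1}$ is full, $y_{j+1}$ also has a non-zero entry outside $A_{\nu_j}$. The four integers are therefore strictly increasing, which is impossible. This proves (13).

By (13), a chain of $L$ critical nodes has more than $Lk/12$ leaves below its top node. Hence $L\le12p/k\le24n$. The minimal critical nodes have disjoint leaf sets, so there are at most $3p/k\le6n$ of them. Every critical node lies at or above a minimal one, which gives the bound $144n^2$. □

**Proof of Lemma 5.** Write $\mathbf X=C\mathbf S$. Taking unit rows in (3), and using the continuity of $v\mapsto h(v\mathbf S)$, we see that $I$ and $\Delta$ depend continuously on $C$. We may therefore assume that the entries of $C$ are algebraically independent over $\mathbb Q$. The same then holds for $C^{-1}$. Call a vector *rational* if it is a real multiple of a vector in $\mathbb Q^p$. No row of $C$ is rational.

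*Step 1: if $W$ is hierarchical, at most one row of $WC$ is rational.* Otherwise two rows of $W$ are, up to scale, $aC^{-1}$ and $a'C^{-1}$, with $a,a'\in\mathbb Q^p$ linearly independent. Their entries and their $2\times2$ minors are non-zero rational polynomials in the entries of $C^{-1}$, so none vanishes.

Take a node whose children are two leaves $i,j$. Since $p\ge3$, its stored vector has a zero entry, so it is neither of the two rows. By (H2), their minor on $\{i,j\}$ vanishes, a contradiction.

*Step 2: new sources.* Let $\kappa$ have period one, with value $e^\gamma$ on $[0,e^{-\gamma})$ and zero on the rest of $[0,1)$. If $S_j$ has density $f_j$, let $\widetilde S_j^R$ have density proportional to $f_j(x)\kappa(Rx)$, independently for each $j$. As $R\to\infty$, $\kappa(R\,\cdot)\to1$ weak-* in $L^\infty$. So the normalizing constants tend to one, $\widetilde S_j^R\to S_j$ in law, and
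$$h(\widetilde S_j^R)\to h(S_j)-\gamma. \tag{14}$$
For $v_R\to v\ne0$ we claim that
$$\liminf h(v_R\widetilde{\mathbf S}^R)\ge h(v\mathbf S)-\gamma, \tag{15}$$
$$h(v_R\widetilde{\mathbf S}^R)\to h(v\mathbf S)\quad\text{if $v$ is not rational}. \tag{16}$$

For (15), suppose $v_1\ne0$. Let $\varphi_R$ and $\varphi$ be the densities of $v_R\widetilde{\mathbf S}^R$ and $v\mathbf S$. Let $\psi_R$ be the density obtained from $\varphi_R$ by replacing $\widetilde S_1^R$ with $S_1$. These densities and their supports are uniformly bounded. We have $\varphi_R\le e^{\gamma+o(1)}\psi_R$, $\psi_R\to\varphi$ in $L^1$ by (F1), and $\varphi_R\to\varphi$ weak-*. For $\beta>0$,
$$\int\varphi_R\log\varphi_R\le\gamma+o(1)+\int\varphi_R\log(\psi_R+\beta)\longrightarrow\gamma+\int\varphi\log(\varphi+\beta).$$
Letting $\beta\to0$ proves (15).

For (16), suppose that $v_1,v_2\ne0$ and that $v_1/v_2$ is irrational. Put $\ell_R(x)=(y-v_{R,1}x)/v_{R,2}$. The density of $v_{R,1}\widetilde S_1^R+v_{R,2}\widetilde S_2^R$ at $y$ is
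$$\frac{1+o(1)}{|v_{R,2}|}\int f_1(x)f_2(\ell_R(x))\,\kappa(Rx)\kappa(R\ell_R(x))\,dx.$$
The factor $f_1(x)f_2(\ell_R(x))$ converges in $L^1$. The product of the two periodic factors tends weak-* to one. Indeed, approximate $\kappa$ in $L^1[0,1]$ by its Fejér means. Each frequency $R(a-bv_{R,1}/v_{R,2})$, with $(a,b)\in\mathbb Z^2\setminus\{0\}$, diverges, so the Riemann–Lebesgue lemma applies.

The density therefore converges pointwise to that of $v_1S_1+v_2S_2$, and in $L^1$ by Scheffé's lemma. Now (F1) and (F2) give (16).

*Step 3: conclusion.* Let $\widetilde{\mathbf X}^R=C\widetilde{\mathbf S}^R$. By (16), $h(\widetilde X_i^R)\to h(X_i)$. By (14), $I(\widetilde{\mathbf X}^R)\to I(\mathbf X)+p\gamma$.

Choose hierarchical matrices $W_R$ with unit rows that attain $\Delta(\widetilde{\mathbf X}^R)$ up to $1/R$. Consider any subsequence along which $W_R\to W$. By (3) and (15), the determinants stay away from zero, so $W$ is hierarchical by (H3). By Step 1, (16) applies to all rows of $WC$ but at most one, and (15) applies to that row. Hence $\limsup\Delta(\widetilde{\mathbf X}^R)\le\Delta(\mathbf X)+\gamma$. Take $R$ large. □

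**Proof of Theorem 6.** Choose an even $r\ge4$ with $1/r<\varepsilon$. This fixes $n,\mu,\eta,k_0$. Choose an even $s\ge576n^2$ with $\eta s>2\log s$.

Given $p$, let $k$ be the largest prime with $k\equiv1\pmod{2n}$ and $p_0=n(k+1)\le p$. By the prime number theorem for arithmetic progressions, $p_0/p\to1$. For all large $p$, the triple $(s,k,p)$ is therefore admissible, $k\ge k_0$, and
$$\big(\tfrac12-\tfrac1r\big)p_0\log k>\big(\tfrac12-\varepsilon\big)p\log p. \tag{17}$$
Fix such a $p$, and define
$$\Phi(W)=\sum_i\Psi(w_i)-\log|\det W|,$$
with $\Phi=+\infty$ on singular matrices.

*Step 1: $\Phi(W)>0$ if $W$ is hierarchical and not monomial.* If $W$ has $N$ full nodes, Lemma 1 gives
$$\Phi(W)\ge\sum_i\mathcal E(w_i)-\tfrac12\lfloor2N/s\rfloor\log s.$$
If $N<s/2$, the last term vanishes. Some row has two non-zero entries, so the sum is positive by Lemma 3.

If $N\ge s/2\ge288n^2$, Lemma 4 shows that at least $N/2$ rows are not exceptional. Lemma 3 then gives $\Phi(W)\ge N(\eta/2-s^{-1}\log s)>0$.

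*Step 2: a gap near the identity.* This step and the choice of a nearby minimizer in Step 4 follow the idea of [14, Lemmas 2 and 3].

For $v$ close to $q_i$, the level sets of $x\mapsto\langle v,x\rangle$ on $\{0,\pm1\}^{p^*}$ refine those of $x\mapsto\langle q_i,x\rangle$. Suppose the two partitions coincide. Comparing signed coordinate vectors with each other and with zero shows that $v$ vanishes off the support of $q_i$, and that $v_jQ_{ij}$ is constant on it. So $v$ is proportional to $q_i$.

There are finitely many partitions, and every point has positive probability. A proper refinement therefore raises $H(v\mathbf D)$ above $H_k$ by at least some fixed $2\delta_0>0$.

The other terms of $\Phi$ are continuous and vanish at $\mathrm{Id}$. Among matrices with unit rows, $\mathrm{Id}$ thus has a compact neighbourhood $\mathcal U$, consisting of invertible matrices, such that
$$\Phi(\mathrm{Id})=0,\qquad\Phi\ge\delta_0\ \text{ on }\mathcal U\setminus\{\mathrm{Id}\}. \tag{18}$$

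*Step 3: the limit $R\to\infty$.* Let $v_R\to v\ne0$. Then $v_R\mathbf S^R/R-v\mathbf D$ tends to zero uniformly. For large $R$, the variable $v\mathbf D$ is therefore a function of $v_R\mathbf S^R$. Hence
$$h(v_R\mathbf S^R)=H(v\mathbf D)+h(v_R\mathbf S^R\mid v\mathbf D)\ge H(v\mathbf D)+h(v_R\mathbf Z^R),$$
with equality if $v_R=v$.

The density of $v_R\mathbf Z^R$ is at most $1+o(1)$ times that of $\|v_R\|_\alpha Z_1$. It therefore converges in $L^1$ to the density of $\|v\|_\alpha Z_1$, and it is dominated by a multiple of $(1+|y|)^{-1-\alpha}$. Its entropy converges by dominated convergence. Thus
$$\liminf h(v_R\mathbf S^R)\ge H(v\mathbf D)+\log\|v\|_\alpha+h(Z_1), \tag{19}$$
and the right side is the limit when $v_R=v$.

Put $\Phi_R(W)=I(W\mathbf X^R)-I(\mathbf X^R)$. All coordinates of $\mathbf X^R$ have the same law. So (3) and (19) give, for invertible $W_R$ with unit rows,
$$W_R\to W\quad\Longrightarrow\quad\liminf\Phi_R(W_R)\ge\Phi(W). \tag{20}$$
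This includes singular limits, for which $-\log|\det W_R|\to+\infty$.

*Step 4: exact optimality.* The function $\Phi_R$ is continuous on $\mathcal U$. Let $\mathcal M_R$ be its set of minimizers there. For any choice of $V_R\in\mathcal M_R$, we have $\Phi_R(V_R)\le\Phi_R(\mathrm{Id})=0$. By (18) and (20),
$$V_R\to\mathrm{Id},\qquad\Phi_R(V_R)\to0. \tag{21}$$

We claim that the following holds for all large $R$. If $V\in\mathcal M_R$, $W$ is hierarchical and $\Phi_R(WV)\le\Phi_R(V)$, then $WV$ belongs to $\mathcal M_R$ up to the order and scale of its rows.

Suppose the claim fails for $V_R,W_R$ along a sequence $R\to\infty$. We may assume that $W_R$ has unit rows and converges to some $W$. By (21), $W_RV_R$ with normalized rows also converges to $W$. So $\Phi(W)\le0$ by (20). Thus $W$ is invertible, hierarchical by (H3), and monomial by Step 1.

After reordering and rescaling its rows, $W_RV_R$ therefore lies in $\mathcal U$ for large $R$. Its value of $\Phi_R$ is at most the minimum on $\mathcal U$, so it lies in $\mathcal M_R$. This contradiction proves the claim.

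Set $\mathbf X=V_R\mathbf X^R$, with $V_R\in\mathcal M_R$ and $R$ large. The claim gives $\Delta(\mathbf X)=0$. Applied repeatedly, together with (H3), it gives the assertion about non-increasing sequences.

*Step 5: properties of the model.* We have $\mathbf X^R=\sqrt k\,O\mathbf S$, where $O=k^{-1/2}Q_0\oplus\mathrm{Id}_{p-p_0}$ is orthogonal. The first $p_0$ entries of $\mathbf S$ are those of $\mathbf S^R$. Each remaining entry is $k^{-1/2}$ times the sum of its own group of $k$ entries of $\mathbf S^R$.

These $p$ sources are independent, symmetric and bounded. They have bounded densities and a common variance, which we absorb into the mixing matrix. The excess kurtosis of $S_j^R$ tends to $k/\mu-3>0$, and summing $k$ copies divides it by $k$. The mixing matrix of $\mathbf X$ is a multiple of $V_RO$, so its condition number tends to one.

Finally, by (19),
$$I(\mathbf X^R)=p_0\Big(h(X_1^R)-h(S_1^R)-\tfrac12\log k\Big)\longrightarrow p_0\Big(\big(\tfrac12-\tfrac1r\big)\log k+H_k-H_1\Big).$$
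We have $H_k\ge H_1$ and $I(\mathbf X)=I(\mathbf X^R)+\Phi_R(V_R)$. The required bound on $I(\mathbf X)$ follows from (17) and (21). □

**Proof of Theorem 7.** *(i)* Let $\mathbf X=C\mathbf S$, and define the matrix $F$ by
$$F_{ji}=(C^{-1})_{ji}\exp\big(h(X_i)-h(S_j)\big).$$
Then $|\det F|=e^{I(\mathbf X)}$. By Hadamard's inequality, some entry satisfies $|F_{ji}|\ge p^{-1/2}e^{I(\mathbf X)/p}$.

Let $w$ be row $j$ of $C^{-1}$, and let $W$ be the identity with row $i$ replaced by $w$. The $i$-th entry of $w$ is non-zero, so $W$ is hierarchical. Indeed, start at leaf $i$ and attach the other leaves one at a time. Store $e_l$ when leaf $l$ is attached, and keep active the restriction of $w$ to the leaves used so far. Since $w\mathbf X=S_j$, (3) gives
$$\mathrm{MIR}(W)=\log|F_{ji}|\ge I(\mathbf X)/p-\tfrac12\log p.$$
Together with $\Delta\ge0$, this proves (i).

*(ii) and (iii).* Suppose $p\ge3$, and suppose that some model with bounded sources and bounded densities has $I\ge t_0$ and $\Delta=0$. Then $\rho_p(t)=0$ for $t\le t_0$. For $t>t_0$, apply Lemma 5 with $\gamma=(t-t_0+\delta)/p$ and let $\delta\to0$. This gives $\rho_p(t)\le(t-t_0)/p$.

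For (ii), use independent uniform variables and $t_0=0$. For (iii), use Theorem 6 and $t_0=(\frac12-\varepsilon)p\log p$. □

## References

[1] Berman, G.: Families of generalized weighing matrices. Canad. J. Math. 30, 1016–1028 (1978)

[2] Comon, P.: Independent component analysis, a new concept? Signal Process. 36, 287–314 (1994)

[3] Delorme, A., Palmer, J., Onton, J., Oostenveld, R., Makeig, S.: Independent EEG sources are dipolar. PLoS ONE 7, e30135 (2012)

[4] Etzion, T., Vardy, A., Yaakobi, E.: Coding for the Lee and Manhattan metrics with weighing matrices. arXiv:1210.5725 (2012)

[5] Ho, S.-W., Verdú, S.: On the interplay between conditional entropy and error probability. IEEE Trans. Inform. Theory 56, 5930–5942 (2010)

[6] Kleitman, D. J.: On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. Adv. Math. 5, 155–157 (1970)

[7] Lee, A. B., Nadler, B., Wasserman, L.: Treelets – an adaptive multi-scale basis for sparse unordered data. Ann. Appl. Stat. 2, 435–471 (2008)

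[8] Lidl, R., Niederreiter, H.: Finite Fields, 2nd edn. Cambridge University Press (1997)

[9] Madiman, M., Wang, L., Woo, J. O.: Majorization and Rényi entropy inequalities via Sperner theory. Discrete Math. 342, 2911–2923 (2019)

[10] Morgenstern, J.: Note on a lower bound on the linear complexity of the fast Fourier transform. J. ACM 20, 305–306 (1973)

[11] Pham, D.-T., Vrins, F.: Local minima of information-theoretic criteria in blind source separation. IEEE Signal Process. Lett. 12, 788–791 (2005)

[12] Schwartz, J. T.: Fast probabilistic algorithms for verification of polynomial identities. J. ACM 27, 701–717 (1980)

[13] Secchi, P., Vantini, S., Zanini, P.: Hierarchical Independent Component Analysis: a multi-resolution non-orthogonal data-driven basis. Comput. Stat. Data An. 95, 133–149 (2016)

[14] Vrins, F., Pham, D.-T., Verleysen, M.: Mixing and non-mixing local minima of the entropy contrast for blind source separation. IEEE Trans. Inform. Theory 53, 1030–1042 (2007)
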